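# PAC-Bayesian Prediction Bound for Multiple Kernel Additive Models with Adaptive Designs and Arbitrary Component Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki (2012) bounded the error of Bayesian Multiple Kernel Learning (MKL) at the training points of a fixed design, relative to a sparse additive function. We strengthen that theorem in two directions. First, the bound is extended to the prediction of unseen responses when each input may depend arbitrarily on the past. It holds with exponential tails and with a leading constant arbitrarily close to one, and it implies a bound in the population $L_2$-norm. Second, sparsity is no longer needed, because a weak component is charged in proportion to its size. The main tool is a PAC-Bayesian inequality for a corrected posterior. It is valid for every prior, and its temperature depends on the noise level alone, even for unbounded functions. For additive Hölder classes of non-critical smoothness, one procedure attains the minimax prediction rate, without logarithmic loss, simultaneously for all sequences of component radii whose largest member is detectable.

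**Keywords:** PAC-Bayes, Multiple Kernel Learning, Gaussian Process, Additive Model, Adaptive Design, Minimax Rate

## 1. Introduction

An additive model describes a response by a sum $\sum_{m=1}^M f_m(x^{(m)})$ of low-dimensional functions, and MKL fits each summand with its own kernel. Suzuki (2012) studied *Bayesian-MKL*, which selects a random set of components and gives each a scale mixture of Gaussian process priors. His main result (his Theorem 3) is an oracle inequality that needs no restricted eigenvalue condition. It has two limitations. It measures the error only at the training points of a fixed design, and the population norm is left as future work. It also charges the full price of selection to every non-zero component, however small.

Sharp rates at new inputs are known under conditions on the design. These include independence (Raskutti et al., 2012), geometric or compatibility conditions (Koltchinskii and Yuan, 2010; Yuan and Zhou, 2016; Tan and Zhang, 2019), and two-sided bounds on the joint density (Ferrere et al., 2026). Yuan and Zhou, and Tan and Zhang, also treat weak components. Population rates for a single Gaussian process are studied by van der Vaart and van Zanten (2011) and Rosa (2025).

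Exponential weighting avoids design conditions, but its prediction bounds pay for the range of the functions. In Juditsky et al. (2008), Guedj and Alquier (2013) and Høgsgaard et al. (2026), the temperature, which multiplies the complexity, is at least of the order of the squared range. Bounds for arbitrary input sequences depend on the range of the responses in a similar way (Gerchinovitz, 2013; Gaillard and Gerchinovitz, 2015). A sum of $d$ bounded components has range of order $d$, so the linear dependence on $d$ is lost. Bounds that separate a noise term from a noise-free term exist for ridge regression (Mourtada and Rosasco, 2022) and, with a slow noise term, for general classes (Srebro et al., 2010). We obtain such a separation for an arbitrary prior.

Our contributions are as follows.

(i) We prove a PAC-Bayesian prediction bound for every prior and every design process, at temperature $2\sigma^2$ and without boundedness assumptions (Theorem 1). The procedure couples the posterior with a mirror descent predictor through one scalar equation per observation.

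(ii) We derive an oracle inequality for arbitrary, possibly dense, additive functions (Theorem 3). It sharpens Suzuki's bound for fixed designs and extends it to adaptive designs and to the population norm.

(iii) We show that the resulting rate is minimax optimal for each individual sequence of component radii (Theorem 5).

Several ingredients are borrowed. The shifted and conditioned Gaussian measures are Suzuki's. Thinning weak components is Maurey's method (Pisier, 1981), and randomizing a telescoping sum to remove bias is the device of Rhee and Glynn (2015). Chaining was combined with PAC-Bayes by Audibert and Bousquet (2007). Our mirror descent step follows the $p$-norm filter of Kivinen et al. (2006), with a potential resembling that of Chaudhuri et al. (2009). The weights $\sqrt{\log(eM/j)}$ are those of Slope (see Bellec et al., 2018).

## 2. Preliminary

### 2.1. Problem Settings

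We observe
$$Y_t=f^{\rm o}(X_t)+\xi_t\qquad(t=1,\dots,n),$$
with $X_t\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_M$. There is a filtration $(\mathcal F_t)$ such that $X_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. Nothing else is assumed about the design. The inputs may be fixed, i.i.d., generated by an autoregression, or chosen by an adversary who knows $f^{\rm o}$ and the past.

A *predictor* is a sequence of functions $g_t$, each computed from the first $t-1$ observations. Its loss is
$$\mathcal R_n=\sum_{t=1}^n\big(g_t(X_t)-f^{\rm o}(X_t)\big)^2 .$$
Write $\|f\|_n^2=n^{-1}\sum_t f(X_t)^2$ and $\|f\|_P^2=\int f^2\,{\rm d}P$. We call the design *i.i.d. with law $P$* if each $X_t$ has law $P$ and is independent of the earlier observations. In that case Jensen's inequality gives
$$n\,{\rm E}\|\bar g-f^{\rm o}\|_P^2\le{\rm E}\mathcal R_n,\qquad \bar g=\frac1n\sum_{t=1}^n g_t. \tag{1}$$

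Throughout, $\mathcal K$ is the Kullback–Leibler divergence and $L_j=\log(eM/j)$. Since $k!\ge(k/e)^k$, we have $\sum_{j\le k}L_j\le2kL_k$. The letters $C,c$ denote positive constants, universal unless stated otherwise.

### 2.2. Gaussian Process Prior and Corresponding RKHS

Let $W_m$ be a centered Gaussian element of a separable Banach space of bounded measurable functions on $\mathcal X_m$, equipped with the supremum norm. Let $k_m$ be its covariance kernel and $\mathcal H_m$ its reproducing kernel Hilbert space (RKHS). We normalize $\sup_xk_m(x,x)=1$, so that $\|h\|_\infty\le\|h\|_{\mathcal H_m}$. The small ball exponent
$$\chi_m(a)=-\log{\rm P}(\|W_m\|_\infty\le a)$$
is finite for every $a>0$.

Fix a temperature $\beta>0$ and put $\tau=\beta/n$. Let $\Pi_m$ be the law of $\sqrt{\tau/\lambda}\,W_m$, where $\lambda$ is an independent standard exponential variable. The prior $\Pi$ draws a set $J\subset\{1,\dots,M\}$ with probability
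$$\pi_J=\frac{2^{-|J|}}{\sum_{k=0}^M2^{-k}}\binom M{|J|}^{-1},$$
draws $f_m\sim\Pi_m$ independently for $m\in J$, and returns $f=\sum_{m\in J}f_m$. This is Suzuki's prior for the kernels $\tau k_m$. The factor $\tau$ makes small components inexpensive.

### 2.3. Bayesian Multiple Kernel Learning and Its Correction

The Bayesian-MKL estimator $\hat f$ is the mean of the distribution proportional to $\exp\{-\sum_t(Y_t-f(X_t))^2/\beta\}\Pi({\rm d}f)$. Such a posterior mean can predict very badly.

**Example 1** Consider Suzuki's original estimator ($\tau=1$) with linear kernels on the unit balls of $\mathbb R^p$ and $\mathbb R$, so that $f(x)=u^\top x^{(1)}+wx^{(2)}$. Let $p=4a+2$ for an integer $a\ge1$, and let $p$ divide $n$. Take $f^{\rm o}(x)=\mathbf 1^\top x^{(1)}$ and no noise. Let $X_t^{(1)}$ cycle through the standard basis, and let $X_t^{(2)}=n^{-a}$. The likelihood is
$$\exp\{-n|u+(n^{-a}w-1)\mathbf 1|^2/(p\beta)\}.$$
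The prior density of $u$ is bounded, and that of $w$ is of order $(1+|w|)^{-3}$.

Models containing the first component contribute $O(n^{-p/2})$ to the unnormalized posterior integral of $1+|w|$. In the other models, the region $w<n^a/2$ contributes $O(e^{-n/(4\beta)})$. In the model $J=\{2\}$, the interval $n^a[1,1+n^{-1/2}]$ has unnormalized mass of order $n^{-2a-1/2}$, which dominates both. Hence $\hat f(0,1)\ge(1/2-o(1))n^a$, although $f^{\rm o}(0,1)=0$.

We therefore correct the posterior. Let $\mu$ be a distribution on functions $\varphi:\mathcal X\to[-1,1]$. For MKL, $\mu$ is the law of $W_m/\|W_m\|_\infty$ with $m$ uniform on $\{1,\dots,M\}$. For a bounded function $S$ of $\varphi$, define
$$\Phi(S)=\inf_{r>0}\ r\int e^{S(\varphi)^2/r}\mu({\rm d}\varphi).$$
Unless $S=0$ $\mu$-a.e., there is a unique minimizer $r(S)$ (Lemma 7), and we put $\dot S=Se^{S^2/r(S)}$. In the null case we put $\dot S=0$.

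Fix $0<\eta\le1/4$. *Corrected Bayesian-MKL* starts from $S_0=0$ and $\Pi^{(0)}=\Pi$, and repeats three steps.

1. Predict with $\displaystyle g_t(x)=\frac\eta{18}\int\dot S_{t-1}(\varphi)\varphi(x)\,\mu({\rm d}\varphi)$.

2. After observing $(X_t,Y_t)$, choose $b_t\in\mathbb R$ so that the posterior
$$\Pi^{(t)}({\rm d}f)\propto\exp\{-(Y_t-b_t-f(X_t))^2/\beta\}\,\Pi^{(t-1)}({\rm d}f)$$
satisfies
$$\int f(X_t)\,\Pi^{(t)}({\rm d}f)-g_t(X_t)=\eta b_t. \tag{2}$$

3. Set $S_t(\varphi)=S_{t-1}(\varphi)+b_t\varphi(X_t)$.

The left side of (2) is continuous and non-increasing in $b_t$, so there is exactly one solution. The measure $\Pi^{(t)}$ is the ordinary posterior for the corrected responses $Y_s-b_s$. The same corrections train the predictor.

## 3. Noise Assumption and PAC-Bayesian Bound

**Assumption 1** *For all $t$ and all $s\in\mathbb R$, ${\rm E}[e^{s\xi_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$.*

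For a function $h$ on $\mathcal X$, let $\|h\|_\mu$ be the least $A$ such that
$$|S(h)|\le A\sqrt{\Phi(S)}$$
for every finite combination of point evaluations $S(\varphi)=\sum_kc_k\varphi(x_k)$. If there is no such $A$, put $\|h\|_\mu=\infty$.

In what follows, $\Xi$ denotes a non-negative random variable with ${\rm P}(\Xi>x)\le2e^{-x}$ for all $x>0$. In particular ${\rm E}\Xi\le2$, so each bound containing $\Xi$ holds both in deviation and in expectation.

**Theorem 1** *Let $\Pi$ be any prior and $\mu$ any distribution on $[-1,1]$-valued functions, with jointly measurable evaluation maps. Suppose that Assumption 1 holds and $\beta\ge2\sigma^2$. Let $\rho$ be a distribution on functions with finite mean $f_\rho(x)$ and variance $v_\rho(x)$ at every $x$. There is a variable $\Xi$ such that, almost surely, for all $T$ and all $h$,*
$$\begin{aligned}(1-2\eta)\mathcal R_T\le{}&\sum_{t\le T}\big\{(1+\eta)(f_\rho-f^{\rm o})^2+v_\rho\big\}(X_t)+\beta\mathcal K(\rho,\Pi)\\&+\frac1\eta\Big\{2\sum_{t\le T}(f_\rho-h)^2(X_t)+18\|h\|_\mu^2+3\beta\Xi\Big\}.\end{aligned}\tag{3}$$

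The proof is in Appendix A. For comparison, and for later use, we recall the fixed design inequality of Dalalyan and Tsybakov (2008), in the form of Theorem 1 of Suzuki (2012). Suppose that the noise is i.i.d. and centered, with finite variance and distribution function $F_\xi$. Suppose also that
$${\rm E}[\xi_1\mathbf 1\{\xi_1>z\}]\,{\rm d}z=g_\xi(z)\,{\rm d}F_\xi(z)\quad\text{with}\quad4\|g_\xi\|_\infty\le\beta. \tag{4}$$
Then, for a fixed design and every $\rho$,
$${\rm E}\|\hat f-f^{\rm o}\|_n^2\le\int\|f-f^{\rm o}\|_n^2\,\rho({\rm d}f)+\frac{\beta\mathcal K(\rho,\Pi)}n. \tag{5}$$
The first line of (3) has the same form as (5). The price of predicting is additive, and the size of the functions never multiplies $\mathcal K(\rho,\Pi)$.

**Remark 2** The factor $1/\eta$ is necessary. Take one observation, the comparison functions $\pm1$, and $f^{\rm o}=\pm A$ with $A\ge1$. For one of the two signs, any predictor has expected loss at least $A^2$, while the better comparison function has loss $(A-1)^2$. Finally, $\sup_A\{A^2-(1+\eta)(A-1)^2\}=1+1/\eta$.

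## 4. Main Results

Let $f^*=\sum_{m=1}^Mf_m^*$ have bounded components. Define
$$N_m(u)=\inf\{\|h\|_{\mathcal H_m}:\|h-f_m^*\|_\infty\le u\},$$
$$F_m(z)=1+\inf_{a>0}\{a^2(1\vee z^2)+\chi_m(a)\},\qquad\psi_m(u)=F_m\big(N_m(u)/u\big).$$
The function $\psi_m$ is non-increasing and at least one. It is a scale-free version of the concentration function used by Suzuki, which is
$$\phi_m(u,\lambda)=(\lambda N_m(u)^2\vee1)+\chi_m(\sqrt\lambda\,u).$$
Taking $a=\sqrt\lambda\,u$ shows that, for every $\lambda>0$,
$$\psi_m(u)\le2\{\phi_m(u,\lambda)+\lambda-\log\lambda\}\qquad(u\le1). \tag{6}$$
If $u\le\|f_m^*\|_\infty/2$, then $N_m(u)\ge u$, and we even have $\psi_m(u)\le2\inf_\lambda\phi_m(u,\lambda)$.

### 4.1. General Results

Label the components in any order, and choose:

- bounds $B_1\ge\dots\ge B_M\ge0$ with $\|f_j^*\|_\infty\le B_j$;
- an integer $0\le d\le M$;
- numbers $0\le\delta_j\le\epsilon_j\le B_j$, with $\epsilon_j>0$ for $j\le d$ and $\epsilon_j=B_j$ for $j>d$.

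The procedures know none of these choices. Put $\Delta=\sum_j\delta_j$ and
$$\mathcal A=\sum_{j=1}^M\Big(n\epsilon_j^2+\sqrt{n\beta}\int_{\delta_j}^{\epsilon_j}\sqrt{\psi_j(u)}\,{\rm d}u\Big)+\beta\sum_{j\le d}\big(\psi_j(\epsilon_j)+L_j\big)+\sqrt{n\beta}\sum_{j>d}B_j\sqrt{L_j},$$
$$\mathcal B=\sum_{j=1}^M\Big(B_j\sqrt{L_j}+\int_{\delta_j}^{B_j}\sqrt{\psi_j(u)}\,{\rm d}u\Big).$$

**Theorem 3 (Oracle inequality for Bayesian-MKL)** *There is a universal constant $C$ such that the following hold for every $f^*$ and all the choices above.*

*(a) For a fixed design and noise satisfying (4),*
$${\rm E}\|\hat f-f^{\rm o}\|_n^2\le\big(\|f^*-f^{\rm o}\|_n+4\Delta\big)^2+\frac{C(\mathcal A+\beta)}n.$$

*(b) For every design process, under Assumption 1 and $\beta\ge2\sigma^2$, corrected Bayesian-MKL satisfies*
$$\frac{\mathcal R_n}n\le(1+9\eta)\|f^*-f^{\rm o}\|_n^2+\frac{C\mathcal A}n+\frac C\eta\Big(\Delta^2+\frac{\mathcal B^2+\beta(1+\Xi)}n\Big).$$

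*(c) If in (b) the design is i.i.d. with an arbitrary law $P$, then*
$${\rm E}\|\bar g-f^{\rm o}\|_P^2\le(1+9\eta)\|f^*-f^{\rm o}\|_P^2+\frac{C\mathcal A}n+\frac C\eta\Big(\Delta^2+\frac{\mathcal B^2+\beta}n\Big).$$

The proof is in Appendix B. To compare with Suzuki's theorem, let $f^*$ have $d\ge1$ non-zero components. Up to constants in the remainder, his bound is
$$2\|f^*-f^{\rm o}\|_n^2+\sum_{j\le d}\Big(\epsilon_j^2+\frac{\phi_j(\epsilon_j,\lambda_j)+\lambda_j-\log\lambda_j}n\Big)+\sum_{j\ne j'}\epsilon_j\epsilon_{j'}+\frac{dL_d}n, \tag{7}$$
where the cross terms run over the components lying outside their RKHS.

If all components lie outside, then (7) with $\epsilon_j\le1$ follows from (a) and (6) by taking $\delta_j=\epsilon_j$, and $B_j=0$ for $j>d$. For a component inside its RKHS, Suzuki centers his comparison measure at $f_j^*$ itself. The same option is available in (a) for $j\le d$: take $\delta_j=0$, omit the integral, and replace $\psi_j(\epsilon_j)$ by $F_j(\|f_j^*\|_{\mathcal H_j}/\epsilon_j)$.

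The other choices give more than (7).

- With $\delta_j=0$, the cross terms are replaced by a sum of integrals, and the leading constant in (a) is one.
- A weak component, placed after position $d$, pays $B_j\sqrt{\beta L_j/n}$ for selection instead of $\beta L_j/n$. All $M$ components may be non-zero.
- Parts (b) and (c) control the error at unseen inputs. The additional term $\mathcal B^2/n$ is unavoidable, by Theorem 5 below.

### 4.2. Convergence Rates on Several Classes

Fix $\gamma>0$ and radii $R_1\ge\dots\ge R_M\ge0$ with $nR_1^2\ge\sigma^2L_1$. Put
$$d=\max\{j:nR_j^2\ge\sigma^2L_j\},\qquad\bar R=\sum_jR_j,\qquad\Gamma(r)=\sigma^2\Big(\frac{nr^2}{\sigma^2}\Big)^{\gamma/(1+\gamma)},$$
and
$$\mathcal V=\sum_{j\le d}\Gamma(R_j)+\sigma^2dL_d+\sigma\sqrt n\sum_{j>d}R_j\sqrt{L_j}+\Big(\sum_jR_j\sqrt{L_j}\Big)^2+\Gamma(\bar R)+\bar R^2n^{1-1/\gamma}. \tag{8}$$
The first four terms are the costs of estimating the strong components, selecting them, fitting the weak components, and extrapolating. The last two matter only when $\gamma>1$.

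**Theorem 4 (Polynomial concentration functions)** *Suppose that Assumption 1 holds, $\beta=2\sigma^2$ and $\gamma\ne1$. Suppose that, in some order of the components,*
$$\|f_j^*\|_\infty\le R_j,\qquad\psi_j(u)\le A(R_j/u)^{2\gamma}\quad(0<u\le R_j). \tag{9}$$
*Then, for every design process and with $C'$ depending only on $A$ and $\gamma$,*
$$\mathcal R_n\le(1+9\eta)\,n\|f^*-f^{\rm o}\|_n^2+\frac{C'}\eta(\mathcal V+\sigma^2\Xi).$$

The proofs for this subsection are in Appendix C.

#### 4.2.1. Matérn Priors

Let $\mathcal X_m=[0,1]^D$, and let $k_m$ have spectral density proportional to $(1+|\omega|^2)^{-\alpha-D/2}$, where $\alpha>0$. Let $\mathcal C^\kappa(R)$ be the class of sums $\sum_mf_m$ for which, for each $j$, the $j$th largest of the Hölder norms $\|f_m\|_{C^\kappa}$ is at most $R_j$.

**Theorem 5 (Matérn prior, minimax rate for each sequence of radii)** *Let $0<\kappa<\alpha+D/2$ and $\gamma=D/(2\kappa)\ne1$. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and suppose that $M\ge2$ and $\log(eM)\le n\min\{1,R_1^2/\sigma^2\}$. There are constants $C',c'>0$, depending only on $\alpha,\kappa,D$, with the following properties.*

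*(a) With $\beta=2\sigma^2$ and $\eta=1/4$, corrected Bayesian-MKL satisfies ${\rm E}\mathcal R_n\le C'\mathcal V$ for every $f^{\rm o}\in\mathcal C^\kappa(R)$ and every design process.*

*(b) There is a law $P$ such that, under the i.i.d. design with law $P$, every estimator $\check f$ satisfies*
$$\sup_{f^{\rm o}\in\mathcal C^\kappa(R)}n\,{\rm E}\|\check f-f^{\rm o}\|_P^2\ge c'\mathcal V.$$

By (1), $\mathcal V$ is therefore the minimax order of the cumulative loss over all design processes. An adaptive adversary is no worse than the least favorable i.i.d. design, up to a constant. The procedure uses neither $\kappa$ nor the radii.

Here are three special cases, with $\sigma=1$ and $\gamma<1$.

- For $d$ components of radius one, $\mathcal V/n\asymp d\,n^{-1/(1+\gamma)}+d^2L_d/n$. A temperature of order $d^2$ would multiply the first term by $d^{2/(1+\gamma)}$.
- If $\sum_jR_j^q\le1$ with $0<q\le1$, then $\mathcal V/n\lesssim n^{-1/(1+\gamma)}+(\log(eM)/n)^{1-q/2}$. This is the rate of Yuan and Zhou (2016), now with no condition on the design.
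- For the dense sequence $R_j=1/j$ with $M=n^2$, we get $\mathcal V/n\asymp(\log n)^{3/2}/\sqrt n$.

#### 4.2.2. Kernels of Polynomial Complexity

For $0<\theta\le1$, the norm of the interpolation space $[L_\infty,\mathcal H_m]_{\theta,\infty}$ is
$$\|f\|_{\theta,\infty}=\sup_{t>0}\ t^{-\theta}\inf_{h\in\mathcal H_m}\big(\|f-h\|_\infty+t\|h\|_{\mathcal H_m}\big).$$
The small ball assumption below is the one used in Theorem 6 of Suzuki (2012).

**Theorem 6 (General kernels)** *Suppose that $\chi_m(a)\le C_0a^{-2s/(1-s)}$ for all $m$ and all $a\le1$, where $0<s<1$. If $\|f_j^*\|_{\theta,\infty}\le R_j$ for all $j$, then (9) holds with $\gamma=s/\theta$ and with $A$ depending only on $C_0,s,\theta$. Thus Theorem 4 applies whenever $\theta\ne s$.*

## 5. Conclusion and Discussion

A scalar correction of the responses turns the fixed design PAC-Bayesian inequality into a prediction bound for arbitrary designs, while the temperature stays at the noise level. With Gaussian process priors, this gives an oracle inequality for sparse and dense additive models alike. Its rate is optimal on Hölder classes with any given sequence of radii satisfying the condition of Theorem 5.

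Some questions remain. The procedure needs $n$ and the noise level, and we have not addressed its computation. Theorem 3 applies at the critical exponent $\gamma=1$, where its integrals produce logarithms, but we have not determined the exact minimax rate there. The prediction bounds concern the corrected procedure. Example 1 shows that a bound like Theorem 3(b) fails for the original posterior mean.

## Appendix A. Proof of Theorem 1

Define
$$\ell_t(f,b)=(Y_t-f(X_t))^2+2b\,(f-g_t)(X_t),\qquad m_t(b)=-\beta\log\int e^{-\ell_t(f,b)/\beta}\,\Pi^{(t-1)}({\rm d}f).$$
The loss $\ell_t(f,b)$ differs from $(Y_t-b-f(X_t))^2$ by a term free of $f$. Hence $\Pi^{(t)}\propto e^{-\ell_t(\cdot,b_t)/\beta}\Pi^{(t-1)}$. The function $m_t$ is finite, smooth and concave, and (2) says that $m_t'(b_t)=2\eta b_t$. Therefore $b_t$ maximizes $m_t(b)-\eta b^2$. We bound the sum of these maxima from both sides. All sums run over $t\le T$.

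**Lower bound.** We compare $b_t$ with the unobserved error $e_t=(f^{\rm o}-g_t)(X_t)$. With $U=(f-g_t)(X_t)$, expanding the square gives
$$\ell_t(f,e_t)=(\xi_t+e_t)^2+U^2-2\xi_tU.$$
Consequently
$$m_t(b_t)-\eta b_t^2\ge(\xi_t+e_t)^2-\eta e_t^2-\beta\log E_t,\qquad E_t=\int e^{(2\xi_tU-U^2)/\beta}\,\Pi^{(t-1)}({\rm d}f). \tag{10}$$
Assumption 1, Tonelli's theorem and $\beta\ge2\sigma^2$ give ${\rm E}[E_t\mid\mathcal F_{t-1}]\le1$.

**Upper bound.** Put $a_t=(f^{\rm o}-f_\rho)(X_t)$. The normalizing constants telescope, so the variational inequality for $\mathcal K$ gives
$$\begin{aligned}\sum m_t(b_t)&=-\beta\log\int e^{-\sum\ell_t(f,b_t)/\beta}\,\Pi({\rm d}f)\\&\le\sum\{(\xi_t+a_t)^2+v_\rho(X_t)\}+\beta\mathcal K(\rho,\Pi)+2\sum b_t(f_\rho-g_t)(X_t).\end{aligned}\tag{11}$$
By Lemma 7 and the definition of $g_t$,
$$\frac\eta{18}\Phi(S_T)\le2\sum b_tg_t(X_t)+\frac\eta2\sum b_t^2.$$
We may assume that $\|h\|_\mu<\infty$. Then
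$$2\sum b_th(X_t)\le2\|h\|_\mu\sqrt{\Phi(S_T)}\le\frac\eta{18}\Phi(S_T)+\frac{18}\eta\|h\|_\mu^2.$$
Also $2b_t(f_\rho-h)(X_t)\le\frac\eta2b_t^2+\frac2\eta(f_\rho-h)^2(X_t)$. Adding these three inequalities yields
$$2\sum b_t(f_\rho-g_t)(X_t)-\eta\sum b_t^2\le H:=\frac2\eta\sum(f_\rho-h)^2(X_t)+\frac{18}\eta\|h\|_\mu^2. \tag{12}$$

**Conclusion.** Combining (10)–(12) and cancelling $\xi_t^2$, we obtain
$$(1-\eta)\sum e_t^2\le\sum\{a_t^2+v_\rho(X_t)\}+\beta\mathcal K(\rho,\Pi)+H+\beta\sum\log E_t+2\sum\xi_t(a_t-e_t).$$
Let $s=\eta/\beta$. The processes
$$\prod_{t\le T}E_t\qquad\text{and}\qquad\exp\sum_{t\le T}\big\{s\xi_t(a_t-e_t)-s^2\sigma^2(a_t-e_t)^2/2\big\}$$
are non-negative supermartingales starting at one. Let $\Xi$ be the larger of the logarithms of their suprema. Ville's maximal inequality gives ${\rm P}(\Xi>x)\le2e^{-x}$. By construction, $\sum\log E_t\le\Xi$ and
$$2\sum\xi_t(a_t-e_t)\le\frac\eta2\sum(a_t-e_t)^2+\frac{2\beta\Xi}\eta\le\eta\sum(a_t^2+e_t^2)+\frac{2\beta\Xi}\eta.$$
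This proves (3). ∎

## Appendix B. Proof of Theorem 3

We may assume that the bound to be proved is finite. A component with $B_j=0$ vanishes and is represented by the point mass at zero. For the other components we may assume $\delta_j>0$, because slightly raising a zero $\delta_j$ increases no integral and changes $\Delta$ arbitrarily little.

**Chains.** Fix a component and drop its index. Given $u_0\ge\delta$, let $u_i=2^{-i}u_0$, and let $I$ be the first $i\ge0$ with $u_i\le4\delta$. If $I\ge1$, then $u_{I+1}>\delta$. Monotonicity of $\psi$ therefore gives
$$\sum_{i=1}^Iu_i\sqrt{\psi(u_i)}\le2\int_\delta^{u_0}\sqrt{\psi(u)}\,{\rm d}u. \tag{13}$$
For $i\le I$, let $h_i$ be the element of least norm in the closed convex set $\{h\in\mathcal H:\|h-f^*\|_\infty\le u_i\}$. Then
$$\|h_{i-1}\|_{\mathcal H}\le\|h_i\|_{\mathcal H}=N(u_i),\qquad\|h_i-h_{i-1}\|_\infty\le3u_i,\qquad\|h_I-f^*\|_\infty\le4\delta.$$
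If $u_0=B$, then $h_0=0$.

**Step 1: a comparison distribution.** We construct $\rho$ such that
$$\|f_\rho-f^*\|_\infty\le4\Delta,\qquad n\sup_xv_\rho(x)+\beta\mathcal K(\rho,\Pi)\le C(\mathcal A+\beta). \tag{14}$$
Put $q_j=1$ for $j\le d$, and $q_j=\min\{1,B_j/\sqrt{\tau L_j}\}$ for $j>d$. For component $j$, take the chain with $u_0=\epsilon$. For $1\le i\le I$, define
$$p_i=2^{-i}\min\Big\{q,\frac\epsilon{\sqrt{\tau\psi(u_i)}}\Big\},\qquad w_i=h_0+\frac{h_i-h_{i-1}}{p_i},$$
and let $p_0=1-\sum_{i\ge1}p_i>0$. With the measures $\rho[\cdot,\cdot]$ of Lemma 8(b), set
$$\rho_j=p_0\rho^0+\sum_{i=1}^Ip_i\,\rho[w_i,u_i/p_i].$$
Here $\rho^0=\rho[h_0,\epsilon]$ if $j\le d$, and $\rho^0$ is the point mass at $h_0=0$ if $j>d$. The mean of $\rho_j$ telescopes to $h_I$. Let $\rho$ be the law of the sum of independent draws from the $\rho_j$. The first part of (14) follows.

We have $\|w_i\|_{\mathcal H}\le3N(u_i)/p_i$, $\|w_i-h_0\|_\infty\le3u_i/p_i$ and $F(3z)\le9F(z)$. By Lemma 8(b), the measure $\nu_i=\rho[w_i,u_i/p_i]$ therefore satisfies
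$$\begin{aligned}p_i\Big\{n\int\|f-h_0\|_\infty^2\,{\rm d}\nu_i+\beta\mathcal K(\nu_i,\Pi_j)\Big\}&\le C\Big\{\frac{nu_i^2}{p_i}+\beta p_i\psi(u_i)\Big\}\\&\le C\Big\{2^{-i}\frac{n\epsilon^2}q+u_i\sqrt{n\beta\psi(u_i)}\Big\}.\end{aligned}\tag{15}$$
For $j\le d$, the corresponding cost of $\rho^0$ is at most $C\{n\epsilon^2+\beta\psi(\epsilon)\}$. For $j>d$, we have $n\epsilon^2/q\le n\epsilon^2+B_j\sqrt{n\beta L_j}$. By (13), these costs sum over $i$ and $j$ to at most $C\mathcal A$.

Let $J$ contain all $j\le d$, together with those $j>d$ for which an index $i\ge1$ is drawn. Variances of independent summands add, and the variance of $f_j(x)$ is at most its second moment about $h_0(x)$. Data processing, the chain rule and convexity of $\mathcal K$ now give
$$n\sup_xv_\rho(x)+\beta\mathcal K(\rho,\Pi)\le C\mathcal A+\beta\mathcal K({\rm law}(J),\pi).$$

The events $\{j\in J\}$ are independent, with probabilities $q_j'\le q_j$. Put $Q=\sum_jq_j$. If $Q=0$, the last divergence is at most $\log2$. Otherwise $\binom Mk(Q/M)^k\le e^Q$ gives
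$$1/\pi_J\le2e^Q(2M/Q)^{|J|}.$$
The entropy of $J$ is at least $\sum_jq_j'\log(1/q_j')$, so
$$\mathcal K({\rm law}(J),\pi)\le\log2+Q+\sum_jq_j'\log(2Mq_j'/Q).$$
For $j/2\le i\le j$ we have $B_i\ge B_j$ and $L_i\le2L_j$, hence $q_i\ge q_j/\sqrt2$. Thus $Q\ge jq_j/3$, and the last logarithm is at most $\log(6M/j)\le2L_j$. It follows that
$$\beta\mathcal K({\rm law}(J),\pi)\le\beta+3\beta\sum_jq_jL_j\le\beta+3\mathcal A.$$
This proves (14).

Since $\int\|f-f^{\rm o}\|_n^2\,{\rm d}\rho\le\|f_\rho-f^{\rm o}\|_n^2+\sup_xv_\rho(x)$, part (a) follows from (5). The variant described after (7) follows by taking $\rho_j=\rho[f_j^*,\epsilon_j]$.

**Step 2: a comparison function.** For each component take the chain with $u_0=B_j$, and let $h$ be the sum of the end points of these chains. Then $\|h-f^*\|_\infty\le4\Delta$. We claim that
$$\|h\|_\mu\le C\mathcal B. \tag{16}$$
Let $S$ be a finite combination of point evaluations. Suppose first that it is not $\mu$-null. Put $r=r(S)$ and
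$$Z_j={\rm E}\exp\{S(W_j/\|W_j\|_\infty)^2/r\}\ge1.$$
Lemma 7 gives $r\le\Phi(S)$ and $\sum_jZ_j\le eM$.

Fix a component $j$ and a level $1\le i\le I$. Choose $a>0$ with $a^2N(u_i)^2/u_i^2+\chi(a)\le\psi(u_i)$. Let $\nu$ be the measure of Lemma 8(a) with radius $a$ and shift $a(h_i-h_{i-1})/u_i$. Its divergence from the law of $W_j$ is at most $2\psi(u_i)$, and it is supported on $\|w\|_\infty\le4a$. Therefore
$$\begin{aligned}|S(h_i-h_{i-1})|=\frac{u_i}a\Big|\int S(w)\,{\rm d}\nu\Big|&\le4u_i\Big(\int S(w/\|w\|_\infty)^2\,{\rm d}\nu\Big)^{1/2}\\&\le4u_i\sqrt{r\{2\psi(u_i)+\log Z_j\}},\end{aligned}$$
where the last step is the variational inequality for $\mathcal K$. Summing and using (13),
$$|S(h)|\le C\sqrt{\Phi(S)}\sum_j\Big(\int_{\delta_j}^{B_j}\sqrt{\psi_j(u)}\,{\rm d}u+B_j\sqrt{\log Z_j}\Big).$$
The $j$th largest of $Z_1,\dots,Z_M$ is at most $eM/j$. Since $(B_j)$ is non-increasing, the rearrangement inequality gives $\sum_jB_j\sqrt{\log Z_j}\le\sum_jB_j\sqrt{L_j}$.

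If $S$ is $\mu$-null, absolute continuity of each $\nu$ gives $S(h)=0$. This proves (16).

**Step 3: conclusion.** Insert (14) and (16) in (3). We have $\|f_\rho-h\|_\infty\le8\Delta$ and
$$\|f_\rho-f^{\rm o}\|_n^2\le(1+\eta)\|f^*-f^{\rm o}\|_n^2+16(1+1/\eta)\Delta^2.$$
For $\eta\le1/4$, we also have $(1+\eta)^2/(1-2\eta)\le1+9\eta$. This gives (b). Taking expectations and using (1) gives (c). ∎

## Appendix C. Proofs of Theorems 4, 5 and 6

In this appendix, constants may depend on the parameters named in each theorem.

### C.1. Proof of Theorem 4

Apply Theorem 3(b) with $B_j=R_j$ and with the $d$ of Section 4.2. For $j\le d$, put
$$\epsilon_j=R_j\big(\sigma^2/(nR_j^2)\big)^{1/(2+2\gamma)}\le R_j,$$
so that $n\epsilon_j^2=\sigma^2(R_j/\epsilon_j)^{2\gamma}=\Gamma(R_j)$. For $j>d$, we have $n\epsilon_j^2=nR_j^2\le\sigma R_j\sqrt{nL_j}$. Hence the terms of $\mathcal A$ other than the integrals sum to at most $C\mathcal V$. Also $\beta\le2\mathcal V$.

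If $\gamma<1$, take $\delta_j=0$. By (9),
$$\int_0^u\sqrt{\psi_j(v)}\,{\rm d}v\le Cu(R_j/u)^\gamma\qquad(u\le R_j).$$
The $j$th integral term of $\mathcal A$ is thus at most $C\Gamma(R_j)$ for $j\le d$, and at most $C\sigma\sqrt n\,R_j$ for $j>d$. Moreover $\mathcal B\le C\sum_jR_j\sqrt{L_j}$. The assertion follows.

If $\gamma>1$, take $\delta_j=\delta R_j$, where
$$\delta=\max\big\{\big(\sigma^2/(n\bar R^2)\big)^{1/(2+2\gamma)},\ n^{-1/(2\gamma)}\big\}\le1,$$
and replace $\epsilon_j$ by $\epsilon_j\vee\delta_j$. Each integral for component $j$ is at most $CR_j\delta^{1-\gamma}$. The contributions to $\mathcal A+n\Delta^2+\mathcal B^2$ beyond the first four terms of (8) are therefore at most
$$C\big\{n\bar R^2\delta^2+\sigma\sqrt n\,\bar R\delta^{1-\gamma}+\bar R^2\delta^{2-2\gamma}\big\}.$$
By the choice of $\delta$, the first of these terms dominates the other two. It equals $\max\{\Gamma(\bar R),\bar R^2n^{1-1/\gamma}\}$. ∎

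### C.2. Proofs of Theorem 6 and Theorem 5(a)

Under the small ball assumption, the choice $a=z^{-(1-s)}$ gives
$$F_m(z)\le(2+C_0)z^{2s}\qquad(z\ge1). \tag{17}$$
Suppose that $\|f\|_{\theta,\infty}\le R$. Taking $t=1$ gives $\|f\|_\infty\le R$. For $t=(u/2R)^{1/\theta}$, there is $h$ with $\|f-h\|_\infty+t\|h\|_{\mathcal H_m}\le u$. Thus $N(u)/u\le(2R/u)^{1/\theta}$, and (17) proves Theorem 6.

For the Matérn kernel put $\nu=\alpha+D/2$. Its RKHS consists of the restrictions of the Sobolev space $H^\nu(\mathbb R^D)$, with an equivalent norm, and $\chi_m(a)\le Ca^{-D/\alpha}$ for $a\le1$ (van der Vaart and van Zanten, 2011, Lemma 3). Hence (17) holds with $s=D/(2\nu)$.

A function of $C^\kappa$-norm at most $R$ has a compactly supported extension of norm at most $CR$ in both $B^\kappa_{\infty,\infty}$ and $B^\kappa_{2,\infty}$ (see Triebel, 1983). Its $k$th Littlewood–Paley block thus has norm at most $CR2^{-k\kappa}$ in both $L_\infty$ and $L_2$. The sum of the blocks up to level $K$ has uniform error at most $CR2^{-K\kappa}$ and $H^\nu$-norm at most $CR2^{K(\nu-\kappa)}$. It follows that
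$$N(u)/u\le C(R/u)^{\nu/\kappa}\qquad(u\le R).$$
So (9) holds with $\gamma=D/(2\kappa)$, and Theorem 4 with $f^*=f^{\rm o}$ gives Theorem 5(a). ∎

### C.3. Proof of Theorem 5(b)

We use Assouad's method (see Tsybakov, 2009) in the following form. Let $e_1,\dots,e_K$ be orthogonal in $L_2(P)$, and suppose that every signed sum $\sum_k\omega_ke_k$ agrees $P$-a.e. with a member of the class. Suppose also that each $k$ satisfies
$$n\|e_k\|_P^2\le\sigma^2\qquad\text{or}\qquad P(e_k\ne0)\le1/(2n). \tag{18}$$
Then $n$ times the minimax risk is at least $cn\sum_k\|e_k\|_P^2$.

Indeed, Bessel's inequality reduces estimation to testing each sign. Changing one sign gives sample laws with divergence at most $2$ in the first case of (18), and with total variation distance at most $1/2$ in the second. Each test therefore has error probability bounded away from zero.

It suffices to find a design for each group of terms in (8).

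**The first term.** Let $P$ be uniform. Fix a non-zero smooth function $\vartheta$ with integral zero and compact support in $(0,1)^D$. For $j\le d$, put $K_j=\lceil(nR_j^2/\sigma^2)^{1/(2\kappa+D)}\rceil$, and use the functions
$$c_1R_jK_j^{-\kappa}\vartheta(K_jx^{(j)}-k),\qquad k\in\{0,\dots,K_j-1\}^D.$$
They are orthogonal, within a component by disjointness of supports and between components by independence. For small $c_1$, their signed sums belong to the class and the first condition of (18) holds. Since $nR_j^2\ge\sigma^2$, the resulting lower bound is
$$cn\sum_{j\le d}R_j^2K_j^{-2\kappa}\ge c\sum_{j\le d}\Gamma(R_j).$$

**The last two terms.** Let all $X^{(m)}$ equal one uniform variable. The class then contains the Hölder ball of radius $\bar R$ in that variable. Use the same bumps with radius $\bar R$ and
$$K=\Big\lceil\min\big\{(n\bar R^2/\sigma^2)^{1/(2\kappa+D)},\ (2n)^{1/D}\big\}\Big\rceil.$$
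One of the conditions (18) holds. The lower bound is $cn\bar R^2K^{-2\kappa}\ge c\{\Gamma(\bar R)+\bar R^2n^{1-1/\gamma}\}$.

**A construction for the remaining terms.** Put
$$T=\sum_j\min\{\sigma^2L_j,\ \sigma R_j\sqrt{nL_j}\},\qquad U(G)=\sum_{j\ge G}R_j\sqrt{L_j}.$$
For $j\le d$, the $j$th summand of $T$ is at least $\sigma^2L_d$. For $j>d$, it equals $\sigma R_j\sqrt{nL_j}$. So $T$ dominates the sum of the second and third terms of (8). The fourth term is $U(1)^2$.

Both $T$ and $U(1)$ have non-increasing summands. Replacing $M$ by the largest power of two not exceeding it changes them by at most a constant factor. We may thus assume that $M$ is a power of two.

Let $G\le M/2$ be a power of two, and put $N=\log_2(M/G)\asymp L_G$. Index the components by pairs $(g,v)\in\{1,\dots,G\}\times\{\pm1\}^N$. Apply Lemma 9 with $r_k=R_{Gk}$. Here
$$\Lambda=\sum_kR_{Gk}\sqrt{L_{Gk}}\ge U(G)/G.$$
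The lemma gives coefficients $a(v)$ and a vector $A=\sum_va(v)v$, at least $cN$ of whose coordinates are at least $cU(G)/(G\sqrt N)$.

Write $z^{(m)}=2x_1^{(m)}-1$. For $\omega_1,\dots,\omega_G\in\{\pm1\}^N$, define
$$f_\omega(x)=c_0\sum_{g,v}a(v\odot\omega_g)\,z^{(g,v)},$$
where $\odot$ is the coordinatewise product. The $j$th largest of the numbers $|a(v\odot\omega_g)|$ is $R_{G\lceil j/G\rceil}\le R_j$. Hence $f_\omega\in\mathcal C^\kappa(R)$ for small $c_0$.

Let $(H_{kg})$ be a $G\times G$ Hadamard matrix, and let $s_1,\dots,s_N\in(0,1]$. For $i\le N$ and $k\le G$, choose an input $x_{i,k}$ with $z^{(g,v)}=s_iH_{kg}v_i$. These inputs are distinct, and
$$f_\omega(x_{i,k})=c_0s_iA_i\sum_g\omega_{g,i}H_{kg}.$$
On these inputs we therefore have $f_\omega=\sum_{g,i}\omega_{g,i}e_{g,i}$, where
$$e_{g,i}(x_{i',k})=c_0s_iA_iH_{kg}\mathbf 1\{i'=i\}.$$

**The fourth term.** Take $G=1$ and $s_i=1$. Give each of the $N\le2n$ inputs mass $1/(2n)$. Put the remaining mass on an input with all $z^{(m)}=0$, where every $f_\omega$ vanishes. The second condition of (18) holds, and the lower bound is $c\sum_iA_i^2\ge cU(1)^2$.

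**The second and third terms.** Let $G\le M/2$ be the largest power of two such that
$$\sqrt n\,U(G)\ge\sigma GL_G.$$
The value $G=1$ qualifies, because $nR_1^2\ge\sigma^2L_1$. Let $P$ be uniform on the $GN$ inputs. The functions $e_{g,i}$ are then orthogonal. Choose $s_i$ so that
$$n\|e_{g,i}\|_P^2=\min\{\sigma^2,\ nc_0^2A_i^2/N\}.$$
The lower bound is
$$cGN\min\Big\{\sigma^2,\frac{nU(G)^2}{G^2N^2}\Big\}\ge c\sigma^2GL_G.$$
If $G<M/2$, maximality of $G$ gives
$$T\le\sigma^2\sum_{j<2G}L_j+\sigma\sqrt n\,U(2G)\le6\sigma^2GL_G.$$
If $G=M/2$, then $T\le\sigma^2\sum_jL_j\le4\sigma^2G$. In both cases the lower bound is at least $cT$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 7** *If $S$ is bounded and not $\mu$-null, then $r=r(S)$ exists and is unique, $\int e^{S^2/r}{\rm d}\mu\le e$, and $r\le\Phi(S)$. For every bounded $S$, every measurable $v$ with $|v|\le1$, and every $b\in\mathbb R$,*
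$$\Phi(S+bv)\le\Phi(S)+2b\int\dot Sv\,{\rm d}\mu+9b^2.$$

**Proof** The function $r\mapsto r\int e^{S^2/r}{\rm d}\mu$ tends to infinity at both ends of $(0,\infty)$. Its second derivative $\int S^4r^{-3}e^{S^2/r}{\rm d}\mu$ is positive, so it has a unique minimizer. At the minimizer, put $U=S^2/r$ and $Z=\int e^U{\rm d}\mu\ge1$. The first-order condition reads $\int Ue^U{\rm d}\mu=Z$. Jensen's inequality for $x\log x$ gives $Z\log Z\le Z$, so $Z\le e$. Also $\Phi(S)=rZ\ge r$.

Let $G(b,r)=r\int e^{(S+bv)^2/r}{\rm d}\mu$ and $y(b)=\Phi(S+bv)$. Near any $b$ at which $S+bv$ is not null, the implicit function theorem shows that $y$ is smooth. Evaluating at the minimizer for $S+bv$, we have $y'=G_b$ and
$$y''=G_{bb}-G_{br}^2/G_{rr}\le G_{bb}=\int(2+4U)v^2e^U{\rm d}\mu\le6e.$$
If $S+b_0v$ is null for some $b_0$, homogeneity gives $y(b)=(b-b_0)^2\Phi(v)$, and $\Phi(v)\le e$ by taking $r=1$. In all cases $y$ is smooth, $y'(0)=2\int\dot Sv\,{\rm d}\mu$, and $y''\le6e<18$. Taylor's formula finishes the proof. ∎

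**Lemma 8** *Fix $m$, and let $W'$ be $W_m$ conditioned on $\|W_m\|_\infty\le a$.*

*(a) For $w\in\mathcal H_m$, the law of $W'+w$ has mean $w$. Its divergence from the law of $W_m$ is $\frac12\|w\|_{\mathcal H_m}^2+\chi_m(a)$.*

*(b) For $h\in\mathcal H_m$ and $u>0$, there is a distribution $\rho[h,u]$ with mean $h$ such that*
$$n\int\|f-h\|_\infty^2\,{\rm d}\rho[h,u]+\beta\mathcal K(\rho[h,u],\Pi_m)\le C\big\{nu^2+\beta F_m(\|h\|_{\mathcal H_m}/u)\big\}.$$

**Proof** (a) The mean is $w$ by symmetry. By the Cameron–Martin formula, the log density evaluated at $W'+w$ equals
$$\chi_m(a)+\tfrac12\|w\|_{\mathcal H_m}^2+U_w(W'),$$
where $U_w$ is the measurable linear functional associated with $w$. The last term is integrable and symmetric, so its mean is zero.

(b) Since $F_m\ge1$ is non-decreasing and $n\tau=\beta$, we may replace $u$ by $u\vee\sqrt\tau$. Put $z=\|h\|_{\mathcal H_m}/u$. Choose $a$ with $a^2(1\vee z^2)+\chi_m(a)\le F_m(z)$, and let $\lambda_0=\tau a^2/u^2\le a^2$.

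Let $\rho[h,u]$ be the law of $h+\sqrt{\tau/\lambda}\,W'$, where $\lambda$ is independent of $W'$ and uniform on $[\lambda_0/2,\lambda_0]$. It has mean $h$ and is supported on $\|f-h\|_\infty\le\sqrt2\,u$.

The divergence of this uniform law from the standard exponential law is at most $\log(2/\lambda_0)+\lambda_0$. Apply (a) conditionally on $\lambda$, with shift $\sqrt{\lambda/\tau}\,h$. The chain rule and data processing give
$$\mathcal K(\rho[h,u],\Pi_m)\le\log2+\log(u^2/\tau)-\log a^2+a^2+\tfrac12a^2z^2+\chi_m(a).$$
Because $\sup_xk_m(x,x)=1$, we have ${\rm P}(\|W_m\|_\infty\le a)\le a$, that is, $-\log a\le\chi_m(a)$. The divergence is therefore at most $u^2/\tau+4F_m(z)$, which proves (b). ∎

**Lemma 9** *Let $N\ge1$ and $r_1\ge\dots\ge r_{2^N}\ge0$. Put $l_k=\log(e2^N/k)$ and $\Lambda=\sum_kr_k\sqrt{l_k}$. There is a function $a:\{\pm1\}^N\to\mathbb R$, whose absolute values are a rearrangement of $(r_k)$, such that $A=\sum_va(v)v$ has at least $cN$ coordinates that are at least $c\Lambda/\sqrt N$.*

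**Proof** We may assume $\Lambda>0$. Let $s(v)=\sum_iv_i$, and list the vertices $v^1,v^2,\dots$ in decreasing order of $|s(v)|$. Let $a(v^k)=\pm r_k$, with the sign of $s(v^k)$ and either sign when $s(v^k)=0$. We first show that
$$\frac1k\sum_{k'\le k}|s(v^{k'})|\ge c\sqrt{Nl_k}. \tag{19}$$

If $k>2^{N-1}$, the left side is at least the mean of $|s|$ over the cube. By Khintchine's inequality this is at least $c\sqrt N$, which gives (19).

Otherwise put $p=\lfloor\log_2(2^N/k)\rfloor\in[1,N]$, and split the coordinates into $p$ blocks of size at least $N/(2p)$. At least $2^{N-p}\ge k$ vertices have all their block sums non-negative. By independence of the blocks and Khintchine's inequality, the mean of $s$ over these vertices is at least $cp\sqrt{N/p}$. This proves (19).

Since $\sum_{k'\le k}\sqrt{l_{k'}}\le k\sqrt{2l_k}$, summation by parts and (19) give
$$\sum_iA_i=\sum_kr_k|s(v^k)|\ge c_2\sqrt N\,\Lambda$$
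for a universal $c_2>0$. For a unit vector $y$, Hoeffding's inequality shows that the $k$th largest value of $|\langle v,y\rangle|$ is at most $\sqrt{2l_k}$. By rearrangement, the Euclidean norm of $A$ is at most $\sqrt2\,\Lambda$.

The coordinates with $A_i\ge c_2\Lambda/(2\sqrt N)$ sum to at least $c_2\sqrt N\Lambda/2$. By the Cauchy–Schwarz inequality, there are at least $c_2^2N/8$ of them. ∎
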